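# Off-Policy Q-Learning with Arbitrary Linear Features in Polynomial Time, for Fixed Discount Factor and Exploration Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to approximate the optimal Q-factors of a Markovian decision problem, with discount factor $\alpha$, by a linear combination of $s$ bounded features. The data are one trajectory, along which every control has probability at least $\kappa$ at every stage. Bertsekas and Yu stabilized the policy evaluation phase of this problem by means of optimal stopping, but their complete iteration can diverge.

We give a method, based on one semidefinite program, that works for all such features and all discount factors. Let $p$ be an even integer with $\beta=\alpha\kappa^{-1/p}<1$. With high probability, the $L_p$ error along the trajectory is at most $(3+\beta)/(1-\beta)$ times that of the best weight vector of norm at most $B$, plus $\epsilon$. For fixed $\alpha$ and $\kappa$, the trajectory length and the running time are polynomial in $s$, $B$, and $1/\epsilon$, and do not depend on the number of states. For a stationary, mixing exploration policy we also bound the loss of the greedy policy.

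The degree of the polynomial is of order $1+\ln(1/\kappa)/\ln(1/\alpha)$. Every method needs an exponent of at least $\ln(1/\kappa)/\ln(1/\alpha)$ on $1/\epsilon$. For fixed $\alpha$ and many controls, statistical query methods also need an exponent of order $\ln(1/\kappa)$ on $s$.

*Key words:* Markov decision processes; Q-learning; function approximation; exploration; semidefinite programming

## 1. Introduction.

Our setting is a Markovian decision problem with finitely many states $i$, finite control sets $U(i)$, transition probabilities $P_{ij}(u)$, and discount factor $\alpha\in(0,1)$. The cost of a stage may be random. It lies in $[-1,1]$ and has mean $g(i,u)$. The vector $Q^*$ of optimal Q-factors is the fixed point of

$$(FQ)(i,u)=g(i,u)+\alpha\sum_jP_{ij}(u)\min_{v\in U(j)}Q(j,v).$$

We write $J^*(i)=\min_uQ^*(i,u)$ for the optimal cost and $J_\mu$ for the cost of a policy $\mu$.

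When there are too many states for a table, $Q^*$ is approximated by

$$(\Phi r)(i,u)=\phi(i,u)'r,\qquad \phi(i,u)\in\Re^s,\quad \|\phi(i,u)\|\le1 .$$

The weights $r$ must be found from a trajectory $i_1,u_1,g_1,i_2,\dots,i_{N+1}$ and from the features of the controls available at the visited states. Let $\nu_t(u)$ be the conditional probability that $u_t=u$, given the history up to $i_t$. Our only assumption on exploration is that, for some $\kappa>0$,

$$\nu_t(u)\ge\kappa,\qquad\forall\,u\in U(i_t),\quad t\ge1. \tag{1.1}$$

The probabilities $\nu_t$ may depend on the history and need not be known.

Two special cases are well understood: evaluation of the policy that generates the data, and optimal stopping. In both, Tsitsiklis and Van Roy [21, 22] showed that temporal difference (TD) methods converge for arbitrary features. The error of the limit is at most a constant times the error of the best approximation.

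For general control problems, Q-learning can diverge even when $Q^*$ is exactly representable (Baird [1]). Bertsekas and Yu [3, §7] proposed to reduce control to a sequence of stopping problems, each of which can be solved stably under any exploration policy. They left open the behavior of the sequence itself. Their error bound [3, Proposition 6.1] requires every one of these problems to be solved accurately in the sup-norm. As Example 2.1 shows, representability of $Q^*$ does not ensure this.

We prove a guarantee of the Tsitsiklis–Van Roy type for general control problems. Define

$$p^*=\frac{\ln(1/\kappa)}{\ln(1/\alpha)},$$

and fix an even integer $p>p^*$, so that $\beta=\alpha\kappa^{-1/p}<1$. With high probability, our algorithm returns weights $\hat r$ such that

$$\|\Phi\hat r-Q^*\|_N\le\frac{3+\beta}{1-\beta}\,\min_{\|r\|\le B}\|\Phi r-Q^*\|_N+\epsilon,
\qquad\text{where }\ \|Q\|_N^p=\frac1N\sum_{t=1}^NQ(i_t,u_t)^p. \tag{1.2}$$

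Only the approximation error of $Q^*$ enters this bound. Nothing is assumed about the Q-factors of other policies, or about the images $F\Phi r$. For fixed $\alpha$ and $\kappa$ the algorithm runs in polynomial time. The degree is of order $p$, which is large when $\alpha$ is near 1, and §4 shows that such growth is unavoidable.

The method combines two ideas. First, the stopping mapping of [3] is a contraction in the $L_2$ norm of the exploration process, while $F$ itself is a contraction in the corresponding $L_p$ norm. Therefore $Q^*$ can be identified by making the temporal differences orthogonal to all products of $p-1$ features. Second, although these equations are nonconvex, the proof that they identify $Q^*$ uses only sums of squares. This remains so for the step that handles the minimization over controls. A semidefinite relaxation of the equations therefore inherits the error bound.

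Earlier guarantees for linear Q-learning are of other kinds.

- Melo et al. [16] and Lee [13] impose stability conditions on the features and the exploration policy. Essentially, the case $p=2$, that is $\alpha^2<\kappa$, falls under [16].
- The method of Maei et al. [14] reaches stationary points of a nonconvex objective. Mehta and Meyn [15] show that the projected Bellman equation can have several solutions even when $Q^*$ is representable.
- Munos [17], who analyzed approximate value iteration in $L_p$ norms, and Chen et al. [5] bound the error through the approximation errors of Bellman images of the iterates.
- Zhan et al. [26] need a representation of an occupancy ratio as well as of the cost function.

The closest result is that of Xie and Jiang [24], which also needs to approximate only $Q^*$. Its sample size is polynomial in the horizon. However, it assumes that every transition distribution is bounded by a multiple of the data distribution, and it enumerates candidate functions, which takes time exponential in $s$. For general data distributions, representability and coverage do not suffice (Foster et al. [7]); we avoid this obstacle because our data form a trajectory. To our knowledge, no polynomial-time method was known in our setting for general fixed $\alpha$ and $\kappa$, even with zero approximation error.

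Testing Bellman residuals against a class of functions is an established device (see Zanette and Wainwright [25]). The relaxation belongs to the hierarchy of Lasserre [12] and Parrilo [18]. The principle of turning a sum-of-squares identifiability proof into an algorithm is also established (see Barak and Steurer [2] and Klivans et al. [11]).

Section 2 develops the algorithm, §3 proves the error bounds and the running time, and §4 gives the lower bounds.

## 2. A Q-learning algorithm based on higher moments.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, or of the array of entries of a tensor. Thus $\|x^{\otimes k}\|=\|x\|^k$.

### 2.1. From optimal stopping to a contraction in $L_p$.

We first show that stable solution of each stopping problem is not enough. The example adapts one of Tsitsiklis and Van Roy [20].

**Example 2.1.** Take one state, two controls, zero costs, uniform exploration, and one feature with values 1 and 2. (The scale of the feature is immaterial.) Then $Q^*=0$ is representable.

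Given $r_k<0$, the algorithm of [3, §7.1] sets the stopping cost to $J_k=2r_k$. Its TD phase converges to the unique solution $r_{k+1}$ of

$$\tfrac52\,r=\tfrac34\,\alpha\big(\min\{2r_k,r\}+\min\{2r_k,2r\}\big).$$

For $\alpha>5/6$, substitution verifies that $r_{k+1}=\frac{3\alpha}{5-3\alpha}\,r_k$. The factor exceeds 1, so $r_k\to-\infty$.

Now let $\nu$ be a stationary policy with $\nu(u\mid i)\ge\kappa$. Let $\xi(i,u)=\xi(i)\nu(u\mid i)$ be an invariant distribution of its chain of state-control pairs. We write $\|\cdot\|_\xi$ for the $L_p(\xi)$ norm, for functions of pairs as well as of states.

**Lemma 2.1.** *For all $Q$ and $\tilde Q$, we have $\|FQ-F\tilde Q\|_\xi\le\beta\|Q-\tilde Q\|_\xi$. If $\mu$ is greedy with respect to $Q$, then*

$$\|J_\mu-J^*\|_\xi\le\frac{2\kappa^{-1/p}}{1-\beta}\,\|Q-Q^*\|_\xi .$$

*Proof.* For any $e$,

$$\max_ue(i,u)^p\le\kappa^{-1}\sum_u\nu(u\mid i)\,e(i,u)^p .$$

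The first claim follows from this inequality, Jensen's inequality, and the invariance of $\xi$.

For the second claim, note that $\sum_i\xi(i)P_{ij}(\mu(i))\le\kappa^{-1}\xi(j)$. Hence the transition matrix $P_\mu$ has norm at most $\kappa^{-1/p}$ on $L_p(\xi)$. We have $J_\mu-J^*=\sum_{k\ge0}\alpha^kP_\mu^k\Delta$, where

$$0\le\Delta(i)=Q^*(i,\mu(i))-J^*(i)\le2\max_u|Q(i,u)-Q^*(i,u)|.$$

Summing the geometric series gives the result. □

By Hölder's inequality and Lemma 2.1, the difference $e=\Phi(r-\bar r)$ satisfies

$$E_\xi\Big[e^{p-1}\big((\Phi r-F\Phi r)-(\Phi\bar r-F\Phi\bar r)\big)\Big]\ge(1-\beta)\|e\|_\xi^p. \tag{2.1}$$

The function $e^{p-1}$ is a linear combination of the entries of $\phi^{\otimes(p-1)}$. So if $Q^*=\Phi\bar r$, every solution of

$$E_\xi\big[\phi^{\otimes(p-1)}(\Phi r-F\Phi r)\big]=0$$

has $\|\Phi r-Q^*\|_\xi=0$. For $p=2$ this is the usual projected equation. We next construct a convex relaxation for which the argument (2.1) remains valid.

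### 2.2. Pseudo-measures.

A *pseudo-measure* is a linear functional $L$ on the real polynomials of degree at most $p$, such that $L(f^2)\ge0$ whenever $\deg f\le p/2$. It is specified by its values on monomials, and the defining condition says that a matrix of these values is positive semidefinite. Integration against a nonnegative measure is an example. The first two lemmas below are standard.

**Lemma 2.2.** *Let $\{L_k\}$ be a finite family of pseudo-measures. For a family $f=\{f_k\}$ of affine functions, put $[f]=\big(\sum_kL_k(f_k^p)\big)^{1/p}$. Then, for any two such families $f$ and $h$,*

$$\sum_kL_k(f_k^{p-1}h_k)\le[f]^{p-1}[h],\qquad[f+h]\le[f]+[h].$$

*Proof.* For $\lambda>0$, the binary form $\frac{p-1}p\lambda x^p+\frac1p\lambda^{1-p}y^p-x^{p-1}y$ is nonnegative by Young's inequality. A nonnegative binary form is a sum of squares. Substitute $(f_k,h_k)$, apply $L_k$, sum over $k$, and take the infimum over $\lambda$. This proves the first inequality. The second follows by applying the first to both terms of $(f+h)^{p-1}f+(f+h)^{p-1}h$. □

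**Lemma 2.3.** *Let $L$ be a pseudo-measure in $r\in\Re^s$ with $L(1)=1$ and $L(\|r\|^{2k})\le B^{2k}$ for $k\le p/2$. If $\|\bar r\|\le B$, then for $k\le p$,*

$$\|L(r^{\otimes k})\|\le B^k,\qquad\|L((r-\bar r)^{\otimes k})\|\le(2B)^k .$$

*Proof.* Write $k=k_1+k_2$ with $k_1,k_2\le p/2$. If $x$ is an entry of $r^{\otimes k_1}$ and $y$ is an entry of $r^{\otimes k_2}$, then $L(xy)^2\le L(x^2)L(y^2)$. Summing over the entries gives the first bound. For the second, expand the tensor power into $2^k$ terms. □

The next lemma handles the minimization over controls. For real numbers, it says that if $y$ lies between $x$ and $z$, then $y^p\le x^p+z^p$.

**Lemma 2.4.** *Let $L$ be a pseudo-measure, let $e$ and $\sigma$ be affine, and let $\gamma\ge0$ be a constant. Assume that $L(\sigma f^2)\ge0$ whenever $\deg f\le p/2-1$. Then*

$$L\big((e+\gamma)^p\big)\le L(e^p)+L\big((e+\gamma+\sigma)^p\big).$$

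*Proof.* We have the polynomial identity

$$e^p+(e+\gamma+\sigma)^p-(e+\gamma)^p=(e+\sigma)^p+p(p-1)\,\gamma\int_0^1\!\!\int_0^1\sigma\,(e+x\gamma+y\sigma)^{p-2}\,dx\,dy .$$

Since $p$ is even, $L$ is nonnegative on both terms on the right. □

### 2.3. The algorithm.

Put $\phi_t=\phi(i_t,u_t)$. For $v\in U(i_{t+1})$, define the temporal difference

$$q_{t,v}(r)=\phi_t'r-g_t-\alpha\,\phi(i_{t+1},v)'r .$$

The algorithm looks for a pseudo-measure $L$ on the weights. At each transition it splits $L$ into parts $L_{t,v}$, according to the control $v$ that is greedy at the next state. An additional scalar variable $z$ absorbs the part of the temporal difference that is due to approximation error. The parameters are $p$, $B$, and two tolerances $\eta$ and $\tau$.

**Moment Q-Learning Algorithm:**

The unknowns are a pseudo-measure $L$ in $r$, and pseudo-measures $L_{t,v}$ in $(r,z)$ for $t\le N$ and $v\in U(i_{t+1})$. They must satisfy the following constraints.

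(a) $L(1)=1$, and $L(\|r\|^{2k})\le B^{2k}$ for $1\le k\le p/2$. Every unknown has absolute value at most $(5B)^p$ on every monomial.

(b) For each $t$, we have $\sum_vL_{t,v}(f)=L(f)$ for all polynomials $f$ in $r$ alone.

(c) For each $t$, all $v,w\in U(i_{t+1})$, and all $f$ with $\deg f\le p/2-1$,

$$L_{t,v}\Big(\big(\eta+\phi(i_{t+1},w)'r-\phi(i_{t+1},v)'r\big)f^2\Big)\ge0 .$$

(d) For $k=0,\dots,p-1$,

$$\Big\|\frac1N\sum_{t,v}L_{t,v}\Big((\phi_t'r)^k\big(q_{t,v}(r)-z\big)\Big)\,\phi_t^{\otimes(p-1-k)}\Big\|\le2B^{k+1}\tau .$$

Find a feasible point that minimizes $\frac1N\sum_{t,v}L_{t,v}(z^p)$ to within $\eta^p$. Return $\hat r=L(r)$.

This is a semidefinite program. By (1.1), each state has at most $1/\kappa$ controls, so there are at most $(1+N/\kappa)(s+2)^p$ scalar variables.

## 3. Error bounds and complexity.

### 3.1. Arbitrary exploration.

**Proposition 3.1.** *Assume (1.1). Let $p$ be even with $\beta=\alpha\kappa^{-1/p}<1$, let $B\ge1/(1-\alpha)$, and let $\epsilon,\delta\in(0,1)$. Set*

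$$\eta=\frac{(1-\beta)\epsilon}6,\qquad\tau=\Big(\frac\eta{3B}\Big)^p,$$

*and suppose that $N\ge32\,\tau^{-2}\ln(4/\delta)$. Then, with probability at least $1-\delta$, the algorithm returns a vector $\hat r$ that satisfies (1.2). The number of arithmetic operations is bounded by a polynomial, of absolute degree, in $N$, $1/\kappa$, and $(s+2)^p$.*

The required trajectory length does not depend on $s$, and no ergodicity is assumed. The proof uses two lemmas. Since $|Q^*|\le B$, the quantities

$$\zeta_t=Q^*(i_t,u_t)-g_t-\alpha J^*(i_{t+1}),\qquad\psi(i,u)=\tfrac1{\sqrt2}\big(\phi(i,u),\,Q^*(i,u)/B\big)$$

satisfy $|\zeta_t|\le2B$ and $\|\psi\|\le1$. Put $\psi_t=\psi(i_t,u_t)$.

**Lemma 3.1.** *With probability at least $1-\delta$, both of the following hold:*

$$\Big\|\frac1N\sum_t\zeta_t\,\phi_t^{\otimes(p-1)}\Big\|\le B\tau, \tag{3.1}$$

$$\Big\|\frac1N\sum_t\Big(\sum_v\nu_{t+1}(v)\,\psi(i_{t+1},v)^{\otimes p}-\psi_t^{\otimes p}\Big)\Big\|\le\tau. \tag{3.2}$$

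*Proof.* We use the inequality of Pinelis [19, Theorem 3.5]: martingale differences $X_1,\dots,X_N$ in a Hilbert space, with $\|X_t\|\le b$, satisfy

$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge x\Big)\le2\exp\big(-x^2/(2Nb^2)\big). \tag{3.3}$$

By Bellman's equation, the summands in (3.1) are martingale differences, with $b=2B$. Thus (3.1) fails with probability at most $2e^{-N\tau^2/8}$.

In (3.2), replace $\psi_t$ by $\psi_{t+1}$. This changes the average by at most $2/N\le\tau/2$, and the summands become martingale differences with $b=2$. Thus (3.2) fails with probability at most $2e^{-N\tau^2/32}$. Each of the two probabilities is at most $\delta/2$. □

From now on we assume (3.1) and (3.2). The rest of the argument is deterministic. Let $\bar r$ attain the minimum in (1.2), and put

$$\bar e=\Phi\bar r-Q^*,\qquad \mathcal E=\|\bar e\|_N .$$

Let $w_t$ minimize $\phi(i_{t+1},v)'\bar r$ over $v$, and define

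$$\bar z_t=q_{t,w_t}(\bar r)-\zeta_t=\bar e(i_t,u_t)-\alpha\big(\phi(i_{t+1},w_t)'\bar r-J^*(i_{t+1})\big).$$

Then $|\bar z_t|\le4B$, and the last expression in parentheses is at most $\max_v|\bar e(i_{t+1},v)|$ in absolute value.

The function $\bar e$ is the inner product of $\psi$ with the vector $\sqrt2(\bar r,-B)$, whose norm is at most $2B$. So (1.1) and (3.2) give

$$\frac1N\sum_t\max_v\bar e(i_{t+1},v)^p\le\kappa^{-1}(\mathcal E^p+\eta^p).$$

By Minkowski's inequality,

$$Z:=\Big(\frac1N\sum_t\bar z_t^{\,p}\Big)^{1/p}\le(1+\beta)\mathcal E+\eta. \tag{3.4}$$

**Lemma 3.2.** *The program is feasible, and its optimal value is at most $Z^p$. A feasible point within $\eta^p$ of the optimum can be found with the number of operations stated in Proposition 3.1.*

*Proof.* Let $L$ be evaluation at $\bar r$, let $L_{t,w_t}$ be evaluation at $(\bar r,\bar z_t)$, and let $L_{t,v}=0$ for $v\ne w_t$. Constraints (a)–(c) hold. By (3.1), constraint (d) holds with half of its right-hand side. The objective equals $Z^p$.

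To produce an interior point, let $L^0$ be the uniform distribution on the box $|r_j|\le\eta/(4\sqrt s)$, $|z|\le1$, and take $L_{t,v}=L^0/|U(i_{t+1})|$. This second point satisfies the equality constraints, and it satisfies the inequalities in (a) with slack at least $1/2$. The left-hand side of (d) is at most $3B^{k+1}$, and the affine factor in (c) is at least $\eta/2$ on the box.

Expansion in Legendre polynomials shows that a polynomial of degree at most $p/2$, with unit coefficient vector, has mean square at least $(\eta/2s)^{O(p)}$ on the box. Thus all the matrices that must be positive semidefinite have eigenvalues at least $\kappa(\eta/2s)^{O(p)}$ at the second point.

Mix the two points with weights $1-\tau/6$ and $\tau/6$. The mixture satisfies every inequality constraint with slack at least $\kappa\tau(\eta/2s)^{O(p)}$. Relative to the subspace defined by the equalities, the feasible set therefore contains a ball, and by (a) it is contained in another. The logarithms of both radii are polynomially bounded. The ellipsoid method then finds the required point in polynomially many operations (Grötschel et al. [8]). □

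If (3.1) or (3.2) fails and no feasible point is found within this budget, the algorithm returns $0$.

*Proof of Proposition 3.1.* Consider the point found by the algorithm. For arrays $f_{t,v}$ of polynomials, write

$$\Lambda(f)=\frac1N\sum_{t,v}L_{t,v}(f_{t,v}),$$

and for affine arrays write $[f]=\Lambda(f^p)^{1/p}$. Lemma 2.2 applies to $[\,\cdot\,]$. By (b) we have $[\bar z]=Z$, and by Lemma 3.2 we have $[z]\le Z+\eta$. Define the affine functions

$$a_t=\phi_t'(r-\bar r),\qquad e_{t,v}=\phi(i_{t+1},v)'(r-\bar r),\qquad D_{t,v}=\phi(i_{t+1},v)'r-\phi(i_{t+1},w_t)'\bar r .$$

We first establish the contraction estimate

$$\alpha[D]\le\beta[a]+2\eta. \tag{3.5}$$

By the choice of $w_t$, we have $D_{t,v}=e_{t,v}+\gamma$ for a constant $\gamma\ge0$. If $\sigma$ is the affine factor in (c) with $w=w_t$, then $D_{t,v}+\sigma=e_{t,w_t}+\eta$. For $v\ne w_t$, Lemma 2.4 and constraint (b) give

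$$L_{t,v}(D_{t,v}^p)\le L(e_{t,v}^p)+L_{t,v}\big((e_{t,w_t}+\eta)^p\big).$$

For $v=w_t$, we simply have $D_{t,v}=e_{t,w_t}$. Put

$$X^p=\frac1N\sum_t\sum_{v\ne w_t}L(e_{t,v}^p),\qquad Y^p=\frac1N\sum_tL(e_{t,w_t}^p).$$

Summing over $t$ and $v$, and using the triangle inequality of Lemma 2.2, we obtain $[D]^p\le X^p+(Y+\eta)^p$. Hence

$$[D]\le(X^p+Y^p)^{1/p}+\eta .$$

Each $L(e_{t,v}^p)$ is nonnegative, so (1.1) gives

$$X^p+Y^p\le\frac{1}{\kappa N}\sum_{t,v}\nu_{t+1}(v)\,L(e_{t,v}^p)\le\kappa^{-1}\big([a]^p+\eta^p\big).$$

For the last inequality, take the inner product of the tensor in (3.2) with $L\big((\sqrt2(r-\bar r),0)^{\otimes p}\big)$, whose norm is at most $(3B)^p$ by Lemma 2.3. The last two displays imply (3.5).

Next, the definitions give the identity

$$a_t=\alpha D_{t,v}+z-\bar z_t+\big(q_{t,v}(r)-z\big)-\zeta_t .$$

We multiply it by $a_t^{p-1}$ and apply $\Lambda$. Expanding $a_t^{p-1}=(\phi_t'r-\phi_t'\bar r)^{p-1}$ and using (d), we find

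$$\big|\Lambda\big(a^{p-1}(q-z)\big)\big|\le\sum_{k=0}^{p-1}\binom{p-1}k\,2B^{k+1}\tau\,B^{p-1-k}=(2B)^p\tau .$$

By (b), Lemma 2.3, and (3.1),

$$\big|\Lambda(a^{p-1}\zeta)\big|\le(2B)^{p-1}B\tau .$$

These two bounds add up to at most $(3B)^p\tau=\eta^p$. Lemma 2.2, applied to the other three terms, now yields

$$[a]^p\le[a]^{p-1}\big(\alpha[D]+[z]+[\bar z]\big)+\eta^p .$$

If $[a]\ge\eta$, we divide by $[a]^{p-1}$ and use (3.4) and (3.5) to get $[a]\le\beta[a]+2(1+\beta)\mathcal E+6\eta$. Therefore

$$[a]\le\frac{2(1+\beta)}{1-\beta}\,\mathcal E+\epsilon ,$$

and this also holds trivially when $[a]<\eta$.

Finally, Lemma 2.2 with $f=1$ gives $|\phi_t'(\hat r-\bar r)|^p=|L(a_t)|^p\le L(a_t^p)$. Thus $\|\Phi(\hat r-\bar r)\|_N\le[a]$, and adding $\mathcal E$ proves (1.2). □

### 3.2. Stationary exploration and the greedy policy.

Suppose now that the exploration policy is stationary. Let $P$ be the transition matrix of its chain of state-control pairs, let $\xi$ be an invariant distribution, and assume that for some $t_0\ge1$,

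$$\sum_{k\ge0}\|P^k(x,\cdot)-\xi\|_1\le t_0\qquad\text{for all pairs }x. \tag{3.6}$$

One can take $t_0$ to be a constant multiple of the mixing time.

**Proposition 3.2.** *In addition to the assumptions of Proposition 3.1, assume (3.6) and $N\ge32\,t_0^2\tau^{-2}\ln(4/\delta)$. Let $\mathcal E_\xi=\min_{\|r\|\le B}\|\Phi r-Q^*\|_\xi$, and let $\mu$ be greedy with respect to $\Phi\hat r$. Then, for any initial state, with probability at least $1-2\delta$,*

$$\|\Phi\hat r-Q^*\|_\xi\le\frac{3+\beta}{1-\beta}\,\mathcal E_\xi+2\epsilon .$$

*If $p=2\max\{1,\lceil p^*\rceil\}$, then on the same event*

$$\|J_\mu-J^*\|_\xi\le\frac{32\,\mathcal E_\xi}{\sqrt\alpha\,(1-\alpha)^2}+\frac{8\epsilon}{\sqrt\alpha\,(1-\alpha)}. \tag{3.7}$$

*Proof.* Let $f=\psi^{\otimes p}$ and $h=\sum_{k\ge0}(P^kf-E_\xi f)$. Then $\|h\|\le t_0$ and $f-E_\xi f=h-Ph$. With $x_t=(i_t,u_t)$,

$$\sum_{t=1}^N\big(f(x_t)-E_\xi f\big)=\sum_{t=1}^N\big(h(x_{t+1})-(Ph)(x_t)\big)+h(x_1)-h(x_{N+1}).$$

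By (3.3), this sum has norm at most $N\tau$, except with probability $\delta/2$. In that case $\|\Phi r-Q^*\|_N$ and $\|\Phi r-Q^*\|_\xi$ differ by at most $\eta$ for all $\|r\|\le B$. Lemma 2.3 gives $\|\hat r\|\le B$. Passing from one norm to the other on both sides of (1.2) adds at most $4\eta/(1-\beta)+\eta\le\epsilon$, which proves the first claim.

For the stated $p$, we have $\kappa^{-1/p}\le\alpha^{-1/2}$ and $1-\beta\ge(1-\alpha)/2$. The second claim now follows from Lemma 2.1. □

As $\alpha\to1$, the bound (3.7) has the same order $(1-\alpha)^{-2}$ as the bound of [3, Proposition 6.1]. The unknown sup-norm errors of all the evaluation phases are replaced by the distance from $Q^*$ to the approximation architecture.

Suppose that $Q^*=\Phi r^*$ with $\|r^*\|\le B$, and solve the program for increasing $N$, with $\delta=N^{-2}$ and $\epsilon$ decreasing slowly enough to zero. By the Borel–Cantelli lemma, $\Phi\hat r$ then converges to $Q^*$ with probability 1 on the support of $\xi$.

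## 4. Lower bounds on the exponent.

### 4.1. Dependence on the accuracy.

With the smallest admissible $p$, the exponent of $1/\epsilon$ in our trajectory length is at most $2p^*+4$. The familiar combination lock example shows that it cannot be smaller than $p^*$.

**Proposition 4.1.** *Let $1/\kappa\ge2$ be an integer and let $\epsilon<\alpha^2/2$. There are two problems with uniform exploration, one common feature, and $Q^*$ representable with $B=1/(1-\alpha)$, for which the following holds. Any method that achieves mean absolute error at most $\epsilon$ along the trajectory, with probability at least $2/3$ in each problem, needs*

$$N\ge\tfrac13\Big(\frac{\alpha^2}{2\epsilon}\Big)^{p^*}.$$

*Proof.* Let $n$ be the largest integer with $\alpha^{n+1}>2\epsilon$. Take states $0,\dots,n$, each with $1/\kappa$ controls, and start at $0$. At a state $i<n$, one control leads to $i+1$. All other transitions lead to $0$.

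In the first problem all costs vanish. In the second, the cost at state $n$ is $-1$ and the others vanish, so its optimal Q-factors $Q^1$ satisfy $Q^1\le-\alpha^{n+1}$ everywhere. The feature $(1-\alpha)Q^1$ represents both solutions.

Couple the two runs so that they agree until state $n$ is visited. A common output cannot be accurate for both problems, so state $n$ must be visited with probability at least $1/3$. That probability is at most $N\kappa^n=N\alpha^{np^*}$, and $\alpha^{n+2}\le2\epsilon$. □

### 4.2. Dependence on the number of features.

Bertsekas and Yu sought methods that are suitable for large $s$. One may therefore ask whether, at constant accuracy, some TD-like method avoids the factor $s^{O(p)}$.

We formalize such methods by the statistical query model of Kearns [10]. A query is a function of one transition $(i,u,g,j)$, with values in $[-1,1]$. The answer is its steady-state expectation, up to an arbitrary error no larger than a given tolerance. Queries may be adaptive, and computation is unrestricted. The model includes the averaged updates of Q-learning, fitted value iteration, one-step gradient TD methods, and the stopping iteration of [3].

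**Proposition 4.2.** *For every $\alpha\in(0,1)$ there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$, $\ell\ge2$, and $m=\lfloor\gamma k\rfloor$. There is a family of problems with $2^k$ controls per state, uniform exploration, $t_0=4$, and $s=(k\ell)^2$ features, in each of which $Q^*=\Phi r^*$ with $\|r^*\|=\sqrt s$.*

*Consider any algorithm that makes at most $\ell^{m/2}$ queries of tolerance $\ell^{-m/4}$. For some member of the family and some valid answers, it returns with probability at least $1/2$ a policy $\mu$ with $E_\xi[J_\mu-J^*]\ge1/8$.*

Here $\kappa=2^{-k}$. So for fixed $\alpha$ and $\ell\ge k$, either the number of queries or the inverse tolerance must be $s^{\Omega(\ln(1/\kappa))}$. This exponent has the same order as the one in Proposition 3.1.

In the construction, the controls are guesses of a hidden sign vector, as in Weisz et al. [23] and Kane et al. [9]. The additional step is to remove from the costs all low-degree information about that vector. The final counting argument is the usual one for statistical queries (Blum et al. [4], Feldman et al. [6]).

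For $x,y\in\{-1,1\}^k$, let $xy$ be the componentwise product and let $\langle x\rangle$ be the average of the components. A function on this cube has a Fourier expansion in the monomials $x^T=\prod_{j\in T}x_j$.

**Lemma 4.1.** *For suitable $\gamma$ and $k_0$ depending on $\alpha$, and all $k\ge k_0$, there are functions $c$ and $h$ on $\{-1,1\}^k$ such that:*

*(i) $1/4\le c\le1/2$, and $c(y)\langle xy\rangle^2\le c(x)$ for all $x$ and $y$;*

*(ii) $\langle x\rangle^2=\alpha c(x)+h(x)-\alpha/3$;*

*(iii) $h$ has mean square at most 1, and has no Fourier terms of degree less than $m$.*

*Proof.* Let $\rho=\alpha/12$ and $f(x)=\max\{\langle x\rangle^2-\rho^2,0\}$. Let $f_0$ be the part of the expansion of $f$ of degree less than $m$, and put $h=f-f_0$. This gives (iii).

By Hoeffding's inequality, every Fourier coefficient of $f$ is at most $2e^{-\rho^2k/2}$ in absolute value. Choose $\gamma\in(0,1)$ with $\gamma\ln(e/\gamma)\le\rho^2/4$. Then $f_0$ has at most $e^{\rho^2k/4}$ terms, so $|f_0|\le\rho/k$ for large $k$. Define $c$ by

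$$\alpha c(x)=\min\{\langle x\rangle^2,\rho^2\}+f_0(x)+4\rho .$$

Then (ii) holds. Also $3\rho\le\alpha c\le6\rho$, which is the first part of (i).

The function $c$ is even, so for the rest of (i) we may assume that $\omega=\langle xy\rangle\ge0$ and $x\ne y$. Then $1-\omega\ge2/k$ and $|\langle x\rangle-\langle y\rangle|\le1-\omega$. Hence

$$\alpha c(y)-\alpha c(x)\le2\rho(1-\omega)+2\rho/k\le3\rho(1-\omega)\le\alpha c(y)(1-\omega^2),$$

which rearranges to $c(y)\omega^2\le c(x)$. □

*Proof of Proposition 4.2.* We may assume that $k_0\ge16$. The family is indexed by sign arrays $\theta\in\{-1,1\}^{k\times\ell}$. For $b\in\{1,\dots,\ell\}^k$, put $\theta_b=(\theta_{1b_1},\dots,\theta_{kb_k})$.

The states are the pairs $(b,w)$ with $w\in\{-1,1\}^k$, and the controls are the vectors $v\in\{-1,1\}^k$. Under control $v$, the next state is $(b,v)$ with probability $c(wv)$. Otherwise it is drawn uniformly from all states. Under uniform exploration the uniform distribution is invariant. Since $c\le1/2$, condition (3.6) holds with $t_0=4$.

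Let $\bar c$ be the mean of $c$. The cost is $\pm1$, is independent of the next state, and has mean

$$g_\theta((b,w),v)=-c(wv)\big(h(v\theta_b)-\alpha/3\big)+\alpha\big(1-c(wv)\big)\bar c .$$

By Lemma 4.1(i) and (ii), this number lies in $[-1,1]$. We claim that

$$Q^*((b,w),v)=-c(wv)\langle v\theta_b\rangle^2,\qquad J^*(b,w)=-c(w\theta_b). \tag{4.1}$$

By (i), the minimum over $v$ of the first expression is the second, and it is attained at $v=\theta_b$. By (ii),

$$g_\theta((b,w),v)-\alpha\,c(wv)\,c(v\theta_b)-\alpha\big(1-c(wv)\big)\bar c=-c(wv)\langle v\theta_b\rangle^2 .$$

So Bellman's equation holds, which proves (4.1). Thus $Q^*$ is linear in $r^*=\theta\otimes\theta$, with features that do not depend on $\theta$ and have norm $c(wv)/k\le1$.

Now consider the reference problem in which $h$ is replaced by $0$ in the mean cost. For a fixed query, the difference between its expectations in problem $\theta$ and in the reference problem has the form

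$$\Delta(\theta)=E_{b,v}\big[G(b,v)\,h(v\theta_b)\big],$$

where $|G|\le1/2$ and $G$ does not depend on $\theta$. Expand $h=\sum_T\hat h(T)x^T$. Each set $T$, together with a choice of $(b_j)_{j\in T}$, gives a different monomial in $\theta$. Its coefficient in $\Delta$ is at most $|\hat h(T)|\,\ell^{-|T|}/2$ in absolute value. For uniformly random $\theta$, Parseval's identity and (iii) give

$$E\,\Delta(\theta)^2\le\tfrac14\sum_T\hat h(T)^2\,\ell^{-|T|}\le\tfrac14\,\ell^{-m}.$$

So the reference expectation is an invalid answer with probability at most $\ell^{-m/2}/4$.

Let the oracle return the reference expectation whenever it is valid. Fix the random choices of the algorithm, and let $\mu$ be its output when it receives only reference answers. This policy does not depend on $\theta$. By a union bound, it is the actual output with probability at least $3/4$. By (4.1),

$$J_\mu(b,w)-J^*(b,w)\ge\tfrac14-\tfrac12\langle\mu(b,w)\,\theta_b\rangle^2 .$$

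The average of the last square over the states has expectation $1/k$, so it exceeds $1/4$ with probability at most $4/k\le1/4$. Hence the average loss is at least $1/8$ with probability at least $1/2$. Averaging over the random choices of the algorithm yields a fixed $\theta$ with this property. □

## 5. Conclusions.

With persistent exploration, a good linear approximation of $Q^*$ suffices for reliable Q-learning, at every discount factor and for all bounded features. The best approximation with bounded weights can be matched in $L_p$, up to a constant factor and an additive $\epsilon$, in time that is polynomial for fixed $\alpha$ and $\kappa$. The $L_2$ contraction on which the stopping formulation of Bertsekas and Yu relies is replaced by an $L_p$ contraction of the full Bellman mapping.

The method is not practical when $p^*$ is large, and §4 shows that no method has an exponent that stays bounded as $p^*$ grows. Our lower bound in the number of features covers only statistical query methods, and it uses many controls. We do not know whether the exponent of $s$ must also grow when there are two controls and $\alpha\to1$.
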